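# Convergent Fictitious-Play Learning and Honeypot-Ratio Control in Generic Signaling Games with One Strategic Type

Claude

*Autonomous unpublished manuscript*

**Abstract**—Honeypot defense of a cyber–physical system can be modeled as a γ-fixed signaling game, in which honeypots signal strategically and normal nodes do not. Xu et al. treated two signals and two attacker actions, and their convergence argument for fictitious play needs the defender to have only two pure strategies. We show that what matters is having a single strategic type. We allow any signal space, finitely many honeypot configurations and attacker actions, and bounded general-sum payoffs subject only to a condition on duplicate actions. For almost every vector of configuration costs, on every discrete-time fictitious-play path, the defender's empirical strategy converges and every cluster point is an equilibrium. With two strategic types, convergence fails on an open set of games. We then consider finitely many directly chosen signals, generic payoffs, and honeypots that make a loss when exposed. We characterize the attracting equilibria at all but finitely many honeypot ratios and optimize over them in quadratic time. A constant near-optimal ratio can lead to an inferior equilibrium. However, if a honeypot earns most when unsuspected, a finite schedule of bounded ratios steers learning from any initial beliefs to any of these attracting equilibria.

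**Index Terms**—Deception, signaling game, fictitious play, honeypot ratio, equilibrium selection.

## I. Introduction

Cyber–physical systems (CPSs) can be defended by placing honeypots among their working nodes. Since an attacker must judge each node by its visible behavior, the interaction is a signaling game [2], [3]. Xu et al. [1] observed that working nodes cannot adapt their behavior for defensive purposes. They therefore fixed the signal distribution γ of normal nodes and proposed a two-step defense: choose the honeypot ratio with the best equilibrium, then let fictitious play reach that equilibrium.

They carried this out for two liveness levels and an attacker who either attacks or does not. They list continuous liveness and honeypot placement as future work. Attackers also have further options, such as probing a suspicious node [2]. With such options the game can have several attracting equilibria, and both steps of the defense come into question.

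Existing learning theory does not settle the matter. Fictitious play converges in zero-sum games [4], identical-interest games [5] and nondegenerate $2\times n$ games [6], but it can cycle in $3\times3$ games [7]. The argument in [1] uses [6], so it stops at two levels. Extensions to networks [8] restrict the bilateral games, and the recent analysis in [9] again gives one player two actions. For signaling games, Fudenberg and He [10] study steady states of learning. Sahitaj et al. [11] prove local convergence of first-order methods to strict separating equilibria, and global convergence of averages in a class with a unique strict equilibrium. Deception equilibria are typically mixed.

This paper makes three contributions.

1. **Convergence.** Fictitious play approaches equilibrium in γ-fixed games with any signal space and finitely many configurations and actions, for almost all configuration costs (Theorems 1 and 3). Payoffs need only be bounded and satisfy Assumption 1 on duplicate actions. No sign, monotonicity or smoothness condition is imposed.
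2. **Optimal defense.** For finitely many directly chosen levels, under Assumption 2, we optimize over the attracting equilibria at all but finitely many ratios (Theorem 2). If a honeypot earns most when unsuspected, the defender can reach any of them by controlling the ratio alone (Theorem 4).
3. **Sharpness.** With two strategic types, convergence fails on an open set of games with two signals and two actions (Theorem 5).

The starting observation is that the attacker's belief at each signal is a single number. Because of this, the honeypot's payoff against a best-responding attacker is the gradient of a function, which may be neither smooth nor concave.

Several tools are borrowed. This function has the form of a congestion potential [12]. Our Lyapunov function is the one Ruszczyński [13] uses for subgradient averaging, with the proximal term removed. The passage to continuous time follows [14], [15]. The analysis in [13] assumes a Sard-type condition. We prove the condition we need from Haussler's packing theorem [16], and related results for differences of convex functions appear in [17]. The counterexample uses a negative feedback loop, as in [18], [19].

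Section II gives the model and Section III analyzes its equilibria. Section IV finds the optimal defense, and Section V proves convergence and steering. Section VI gives examples and Section VII concludes.

## II. Signaling Game Model

**TABLE I: Summary of Notation**

| Notation | Meaning |
|---|---|
| $\gamma$ | Message distribution of a normal node |
| $q_i,\ c_i$ | Message density and cost of configuration $i$ |
| $x,\ \sigma$ | Honeypot deployment, attacker strategy |
| $r=p/(1-p)$ | Honeypots per normal node |
| $v,\ v_0$ | Defender's payoff at a honeypot, at a normal node |
| $w,\ w_0$ | Attacker's payoff against a honeypot, against a normal node |
| $G_D,\ G_A$ | Gains from switching to a best response |

### A. Types, Messages, Actions, and Beliefs

A node is a honeypot or a normal node. It emits a message $m$ in a measurable space $\mathbb M$. The message of a normal node has a fixed probability distribution $\gamma$. A honeypot has one of $n$ configurations, and configuration $i$ emits messages with probability density $q_i$ with respect to $\gamma$. Write $q=(q_1,\dots,q_n)$.

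A *deployment* is a point $x$ of a polytope $X\subset\mathbb R^n_+$, where $x_i$ is the number of honeypots in configuration $i$ per normal node. If honeypots make up a fraction $p\in(0,1)$ of all nodes, then
$$X=X_r=\Big\{x\ge0:\sum_i x_i=r\Big\},\qquad r=\frac p{1-p}.$$
We call $r$ the *ratio*. Other polytopes describe placement budgets. A message may include a noisy real-valued liveness reading, the location of the node, or the output of a detector.

The attacker has a finite action set $\mathbb A$. A strategy $\sigma$ is a measurable map from messages to distributions on $\mathbb A$. By Bayes' rule, the posterior odds of a honeypot at message $m$ are
$$z_x(m)=\langle q(m),x\rangle .$$

### B. Utility Functions

The payoffs $v,v_0,w,w_0$ in Table I are bounded measurable functions of $(m,a)$. We write $v(m,\sigma)=\sum_a\sigma(a|m)v(m,a)$, and likewise for the others. Configuration $i$ has a cost $c_i\in\mathbb R$ and earns
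$$u_i(\sigma)=\int q_i(m)\,v(m,\sigma)\,d\gamma-c_i .$$
The network average utility of [1] and the attacker's utility are
$$\overline U_{net}(x,\sigma)=\langle x,u(\sigma)\rangle+\int v_0(m,\sigma)\,d\gamma,$$
$$U_A(x,\sigma)=\int\big[z_x(m)\,w(m,\sigma)+w_0(m,\sigma)\big]\,d\gamma .$$
For real $z$, the attacker's best actions at $m$ are
$$B_m(z)=\arg\max_{a\in\mathbb A}\,[\,z\,w(m,a)+w_0(m,a)\,].$$

The following is assumed throughout.

**Assumption 1.** If two actions are *duplicates* at $m$, meaning that they have the same $w$ and the same $w_0$, then they have the same $v$.

In a *direct game*, $\mathbb M=\{1,\dots,n\}$ is a set of levels with probabilities $\gamma_m>0$, and each honeypot chooses its level. Thus $q_i(m)=\mathbf 1\{m=i\}/\gamma_m$ and $X=X_r$. Costs are included in $v$, so $c=0$. The game of [1] is a direct game with $n=|\mathbb A|=2$.

### C. Equilibrium Concept

Define
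$$G_D(x,\sigma)=\max_{b\in X}\langle b-x,u(\sigma)\rangle,\qquad G_A(x,\sigma)=\max_\beta U_A(x,\beta)-U_A(x,\sigma).$$

**Definition 1.** A pair $(x,\sigma)$, with beliefs $z_x$, is a *γ-perfect Bayesian Nash equilibrium* (γ-PBNE) if $G_D(x,\sigma)=G_A(x,\sigma)=0$.

We write $\sigma\in\mathrm{BR}(x)$ when $G_A(x,\sigma)=0$. This holds exactly when $\sigma(\cdot|m)$ is supported on $B_m(z_x(m))$ for almost every $m$.

The vector $u$ and both gains depend on $\sigma$ only through
$$y(\sigma)=\Big(u(\sigma),\ \int q\,w(m,\sigma)\,d\gamma,\ \int w_0(m,\sigma)\,d\gamma\Big)\in\mathbb R^{2n+1}.$$
The strategies form a convex, weak\* compact subset of $L^\infty(\gamma)^{\mathbb A}$, on which $y$ is affine and continuous. Its range $Y$ is therefore convex and compact. We use $y$ in place of $\sigma$ when convenient. Both gains are continuous on $X\times Y$. Moreover, $G_D$ is affine in $x$, and $G_A$ is affine in $y$.

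## III. Equilibrium Analysis

### A. A Potential for the Attacker's Response

Fix an order on $\mathbb A$, and let $f_m(z)$ be the value of $v(m,\cdot)$ at the first action in $B_m(z)$. Let $T_m$ be the finite set of points where two distinct lines $z\mapsto zw(m,a)+w_0(m,a)$ meet. Outside $T_m$, the function $f_m$ is locally constant, and by Assumption 1 every action in $B_m(z)$ pays the honeypot $f_m(z)$. Define the Lipschitz function
$$\Phi(x)=\int\!\!\int_0^{z_x(m)}f_m(z)\,dz\,d\gamma(m)-\langle c,x\rangle. \tag{1}$$

**Lemma 1.** Let $x(s)$ be a Lipschitz curve in $X$. For almost every $s$,
$$\frac d{ds}\Phi(x(s))=\langle\dot x(s),u(\sigma)\rangle\quad\text{for all }\sigma\in\mathrm{BR}(x(s)).$$

*Proof:* For each $m$, the Lipschitz function $s\mapsto z_{x(s)}(m)$ has derivative zero almost everywhere on the preimage of the finite set $T_m$. By Fubini's theorem, almost every $s$ has the following property: $\dot x(s)$ exists, and for almost every $m$, either $z_{x(s)}(m)\notin T_m$ or $\langle q(m),\dot x(s)\rangle=0$.

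In both cases, the inner integral in (1) has derivative $v(m,a)\langle q(m),\dot x(s)\rangle$ for every $a\in B_m(z_{x(s)}(m))$. Its difference quotients are bounded by a constant times the integrable function $|q(m)|$. Dominated convergence gives the claim. ∎

The game itself need not be a potential game, as Section VI-A shows.

### B. Critical Deployments

**Definition 2.** A deployment $x$ is *critical* if, for some $\sigma\in\mathrm{BR}(x)$, the function $\langle\cdot,u(\sigma)\rangle$ is constant on the smallest face of $X$ containing $x$. The game is *regular* if the set $\mathcal C$ of critical deployments is at most countable.

Every equilibrium deployment is critical.

**Theorem 1.**

(i) Fix all data of the game except $c$. The game is regular for Lebesgue-almost every $c\in\mathbb R^n$.

(ii) A direct game in which $v(m,a)\ne v(m',a')$ whenever $m\neq m'$ has finitely many critical deployments at every ratio.

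*Proof:* Part (i) is proved in the Appendix. For (ii), let $x$ be critical. All levels with $x_m>0$ earn the same payoff, and a level with $x_m/\gamma_m\notin T_m$ earns one of the numbers $v(m,a)$. Hence, with at most one exception, each $x_m$ lies in the finite set $\{0\}\cup\gamma_mT_m$. The ratio determines the remaining coordinate. ∎

## IV. Optimal Defense Strategy Based on Peak Equilibria

This section concerns direct games that satisfy the following conditions. The first two are generic, and the game of [1] satisfies all three.

**Assumption 2.**

(a) The numbers $v(m,a)$ are pairwise distinct.

(b) $|B_m(0)|=1$, and $|B_m(z)|\le2$ for $z>0$.

(c) An exposed honeypot makes a loss: $f_m(z)<0$ for large $z$.

As $x_m$ increases, the attacker's best action at level $m$ changes at finitely many thresholds. Write
$$0=\tau_{m,0}<\tau_{m,1}<\dots<\tau_{m,J_m}<\tau_{m,J_m+1}=\infty .$$
On *segment* $j$, the interval $(\tau_{m,j},\tau_{m,j+1})$, there is a unique best action $a_{m,j}$. Put $v_{m,j}=v(m,a_{m,j})$. Let $K\le n|\mathbb A|$ be the total number of segments. Call the finitely many ratios of the form $\sum_m\tau_{m,j_m}$ *exceptional*.

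Consider an equilibrium at a nonexceptional ratio. Some coordinate $x_k$ lies inside a segment, and by (a) only one does. We call $k$ the *pivot* and denote its honeypot payoff by $\lambda$. Every other level $m$ is of one of two kinds:

- It is unused, and $v_{m,0}<\lambda$.
- It sits at a threshold $\tau_{m,j}>0$, with $\lambda$ strictly between $v_{m,j-1}$ and $v_{m,j}$. The attacker plays the unique mixture of $a_{m,j-1}$ and $a_{m,j}$ that pays the honeypot $\lambda$.

In particular, the deployment determines the equilibrium.

**Definition 3.** A *$\lambda$-stop* of level $m$ is the point $0$ if $v_{m,0}<\lambda$, or any threshold $\tau_{m,j}$ with $v_{m,j-1}>\lambda>v_{m,j}$. A *peak equilibrium* is an equilibrium at a nonexceptional ratio in which every level other than the pivot is at a $\lambda$-stop.

Lemma 5 will show that, at nonexceptional ratios, these are exactly the equilibria that attract fictitious play.

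For a $\lambda$-stop $\xi$, let $\bar v_0(m,\xi,\lambda)$ be the expected payoff of a normal node under the attacker's response described above. Put
$$W_m(\lambda)=\max_{\lambda\text{-stops }\xi}\big[\lambda\xi+\gamma_m\bar v_0(m,\xi,\lambda)\big],$$
with $\max\emptyset=-\infty$. Let $\xi_{k,j}=\tau_{k,j+1}$ if $v_{k,j}>0$, and $\xi_{k,j}=\tau_{k,j}$ otherwise.

**Theorem 2 (Optimal defense strategy).** In a direct game satisfying Assumption 2, the supremum of $\overline U_{net}$ over all peak equilibria, with the ratio free, is
$$U^*=\max_{k,j}\Big[v_{k,j}\,\xi_{k,j}+\gamma_kv_0(k,a_{k,j})+\sum_{m\ne k}W_m(v_{k,j})\Big]. \tag{2}$$
Given the thresholds, it is computable in $O(K^2)$ operations. For a maximizer $(k,j)$, let $r^*$ be the sum of $\xi_{k,j}$ and the maximizing stops. For every small $\delta>0$ there is a peak equilibrium with utility $U^*-|v_{k,j}|\delta$. Its ratio is $r^*-\delta$ if $v_{k,j}>0$, and $r^*+\delta$ otherwise.

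*Proof:* Fix the pivot's segment $(k,j)$, and so $\lambda=v_{k,j}$. Any $x_k$ in this segment, together with any $\lambda$-stops at the other levels, gives an equilibrium at ratio $\sum_mx_m$. Every peak equilibrium arises in this way. Its utility is
$$\lambda x_k+\gamma_kv_0(k,a_{k,j})+\sum_{m\neq k}\big[\lambda x_m+\gamma_m\bar v_0(m,x_m,\lambda)\big].$$
Since the ratio is free, the terms can be maximized separately. The supremum of the first is $\lambda\xi_{k,j}$, which is finite by (c). Placing $x_k$ inside its segment at distance $\delta$ from $\xi_{k,j}$ gives a nonexceptional ratio for all small $\delta$.

The maximum in (2) exceeds $-\infty$, as one sees by taking $j=0$ and the level $k$ with the largest $v_{k,0}$. Each of the $K$ candidates takes $O(K)$ operations. ∎

In the game of [1], exactly three candidates in (2) are finite. They are the three regimes found there.

## V. Fictitious Play Learning for the Signaling Game

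### A. Fictitious Play Learning

**Definition 4.** A *fictitious-play path* starts in any round $t_0\ge1$, from any deployment and strategy, and satisfies
$$x_{t+1}=x_t+\frac{b_t-x_t}{t+1},\qquad\sigma_{t+1}=\sigma_t+\frac{\beta_t-\sigma_t}{t+1}. \tag{3}$$
Here $b_t\in X$ and the attacker strategy $\beta_t$ satisfy $G_D(b_t,\sigma_t)\le\varepsilon_t$ and $G_A(x_t,\beta_t)\le\varepsilon_t$, with errors $\varepsilon_t\to0$.

When $\varepsilon_t=0$, this is classical fictitious play in the normal form, with arbitrary tie-breaking. That is the process analyzed in the convergence proof of [1]. Allowing errors, as in [20], also covers players who see one node per round.

For that setting, let $X=X_r$, and let $q_1,\dots,q_n$ be linearly independent elements of $L^2(\gamma)$. Since $L^\infty$ is the dual of $L^1$, there are bounded functions $\phi_i$ with $\int\phi_iq_j\,d\gamma=\mathbf 1\{i=j\}$. Write $e_i$ for the $i$th unit vector.

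**Algorithm 1.** Start with $\hat x_1=x_1$ and $\hat u_1=u(\sigma_1)$. In round $t$:

1. The defender picks $i_t\in\arg\max_i\hat u_{t,i}$ and sets $b_t=re_{i_t}$.
2. The attacker's plan $\beta_t$ takes the first action of $B_m(z_{\hat x_t}(m))$ at each $m$.
3. One node is drawn. With probability $p$ it is a honeypot in configuration $i_t$, and otherwise it is normal. It emits $m_t$, and the attacker plays $a_t$ according to $\beta_t$.
4. The estimates $\hat x_t$ and $\hat u_t$ are updated as in (3), with the respective new terms
$$\frac{\phi(m_t)}{1-p}-\int\phi\,d\gamma,\qquad\frac{\mathbf 1\{\text{node is normal}\}}{1-p}\,q(m_t)\,v(m_t,a_t)-c .$$

The attacker never observes a node's type, and his estimator extends the one in [1]. The defender learns from normal nodes only. The algorithm listed in [1] pools both kinds of node, and we make no claim about that estimator.

### B. Convergence Analysis

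**Theorem 3 (Convergence of fictitious play).** In a regular game, on every fictitious-play path, $x_t$ converges to a deployment $x^*$, and
$$G_D(x^*,\sigma_t)\to0,\qquad G_A(x^*,\sigma_t)\to0 .$$
Consequently, $(x^*,\sigma^*)$ is a γ-PBNE for every weak\* cluster point $\sigma^*$ of $\sigma_t$.

The proof uses three lemmas and the continuous function
$$V(x,y)=G_D(x,y)-\Phi(x).$$
A *trajectory* is a Lipschitz curve $(x,y):[0,\infty)\to X\times Y$ such that, almost everywhere,
$$b:=x+\dot x\in X,\qquad\beta:=y+\dot y\in Y,\qquad G_D(b,y)=G_A(x,\beta)=0. \tag{4}$$

**Lemma 2.** For each $j$, take a path and a round $t_j$ on it. Suppose that $t_j\to\infty$, and that the supremum of the errors of the $j$th path from round $t_j$ on tends to zero. Interpolate $(x_t,y(\sigma_t))_{t\ge t_j}$ linearly, giving round $t$ the duration $1/(t+1)$. Then a subsequence of these curves converges locally uniformly to a trajectory.

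*Proof:* The curves are uniformly Lipschitz and take values in a compact set, so a subsequence converges to some $(x,y)$. On bounded intervals, the step functions with values $b_t$ and $y(\beta_t)$ converge weakly to $x+\dot x$ and $y+\dot y$. These limits take values in the closed convex sets $X$ and $Y$.

The function $G_D(b,y)$ is affine in $b$, with coefficients continuous in $y$. So $\int_0^TG_D(b,y)\,ds$ is the limit of the corresponding integrals along the paths, and equals zero. The same holds for $G_A(x,\beta)$. Both integrands are nonnegative, which gives (4). ∎

**Lemma 3.** Along every trajectory,
$$\dot V=-2\,G_D(x,y)\quad\text{almost everywhere}. \tag{5}$$
If $V$ is constant along a trajectory, then $G_D(x,y)\equiv0$ and $x(0)$ is critical.

*Proof:* Write $u(s)=u(y(s))$ and $h(s)=\max_{x'\in X}\langle x',u(s)\rangle$. For almost every $s$, the function $s'\mapsto h(s')-\langle b(s),u(s')\rangle$ is nonnegative, vanishes at $s$, and is differentiable there. Hence $\dot h=\langle b,\dot u\rangle$.

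We have $\dot x=b-x$, $\dot u=u(\beta)-u$, and $\langle\dot x,u\rangle=G_D(x,y)$. Therefore
$$\frac d{ds}G_D(x,y)=\langle b-x,\dot u\rangle-\langle\dot x,u\rangle=\langle\dot x,u(\beta)\rangle-2G_D(x,y).$$
By Lemma 1, the first term on the right is the derivative of $\Phi(x)$. This proves (5).

Suppose that $V$ is constant. Then $G_D\equiv0$, so $x(s)$ maximizes $\langle\cdot,u(s)\rangle$ on $X$ for every $s$. Integrating (4) gives
$$x(s)=e^{-s}x(0)+(1-e^{-s})\bar b(s),\qquad\bar b(s)\in X .$$
Thus $x(0)$ is also a maximizer, and so is every point of the smallest face $F$ containing $x(0)$.

It follows that $\langle\cdot,u(s)\rangle$ is constant on $F$ for all $s$. The same then holds for $u(\beta(s))=u(s)+\dot u(s)$ for almost all $s$. Let $s\downarrow0$ through such times at which (4) holds, along a sequence for which $\beta(s)$ converges. The limit is a best response to $x(0)$, and it shows that $x(0)$ is critical. ∎

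Write $V_t=V(x_t,y(\sigma_t))$.

**Lemma 4.** In a regular game, for all $\alpha<\alpha'$ there is $\delta>0$ with the following property. If a path has $V_T\le\alpha$ in some round $T\ge1/\delta$, and errors at most $\delta$ from then on, then $V_t<\alpha'$ for all $t\ge T$.

*Proof:* Choose $\alpha''\in(\alpha,\alpha')$ outside the countable set $-\Phi(\mathcal C)$. Suppose that the claim fails for each $\delta=1/j$, with $V_{t'_j}\ge\alpha'$ on the $j$th path. Let $t_j$ be the last round before $t'_j$ in which $V_t\le\alpha''$. Lemma 2 gives a trajectory, and it starts with $V=\alpha''$ because the step sizes vanish.

If the interpolated durations from $t_j$ to $t'_j$ have a bounded subsequence, then the trajectory reaches $V\ge\alpha'$, contrary to (5). Otherwise $V\ge\alpha''$ forever, so $V$ is constant. Lemma 3 then gives $\alpha''=-\Phi(x(0))$ with $x(0)\in\mathcal C$, contrary to the choice of $\alpha''$. ∎

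*Proof of Theorem 3:* Lemma 4 excludes $\liminf V_t<\limsup V_t$, so $V_t$ converges. By Lemma 2, every limit point of $(x_t,y(\sigma_t))$ starts a trajectory on which $V$ is constant. By Lemma 3, $G_D(x_t,\sigma_t)\to0$ and every limit point of $x_t$ is critical.

The limit set of $x_t$ is connected, since $X$ is compact and $x_{t+1}-x_t\to0$. It is also countable, so it is a single point $x^*$. Hence $G_D(x^*,\sigma_t)\to0$ and $G_A(x^*,\beta_t)\to0$. Finally, $G_A(x^*,\cdot)$ is affine and $\sigma_t$ is a running average of the $\beta_t$, so $G_A(x^*,\sigma_t)\to0$. ∎

**Corollary 1.** In a regular game with $X=X_r$ and linearly independent $q_i\in L^2(\gamma)$, the conclusion of Theorem 3 holds almost surely for Algorithm 1.

*Proof:* Given the past and the choices in steps 1 and 2, the two terms in step 4 have means $b_t$ and $u(\beta_t)$ and uniformly bounded variances. The strong law for martingales gives $\hat x_t-x_t\to0$ and $\hat u_t-u(\sigma_t)\to0$ almost surely. Best responses to these estimates therefore have errors $\varepsilon_t\to0$. ∎

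**Remark 1.** By Theorem 1(ii), Theorem 3 covers the game of [1] for all $p,\gamma\in(0,1)$, including the values excluded there. It also covers every $2\times n$ game $(A,B)$ in which $A_{1j}\ne A_{2j}$ for all $j$ and $B$ has distinct columns. Take two equally likely levels and $r=1$. Set $v=A_{1j}-A_{2j}$, $w=(B_{1j}-B_{2j})/2$ and $w_0=B_{2j}$ at the first level, and set all payoffs to zero at the second.

### C. Steering by the Honeypot Ratio

We return to direct games satisfying Assumption 2. They are regular by Theorem 1(ii). Call an equilibrium *attracting* if there is $\delta>0$ with the following property: every path that is within $\delta$ of it in some round $T\ge1/\delta$, and has errors at most $\delta$ from then on, converges to it.

**Lemma 5.** At a nonexceptional ratio, an equilibrium $(x^*,\sigma^*)$ is attracting if and only if it is a peak equilibrium.

*Proof:* Let $k$ be the pivot. For $x\in X_r$ near $x^*$,
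$$\Phi(x)-\Phi(x^*)=\sum_{m\ne k}\int_{x_m^*}^{x_m}\big[f_m(\xi/\gamma_m)-\lambda\big]\,d\xi. \tag{6}$$

At a peak equilibrium, (6) shows that $x^*$ is a strict local maximum. Choose $\rho,\eta>0$ such that no other critical point is within $2\rho$ of $x^*$, and $\Phi\le\Phi(x^*)-2\eta$ on the shell $\rho\le|x-x^*|\le2\rho$. Apply Lemma 4 with $\alpha=-\Phi(x^*)+\eta$ and $\alpha'=\alpha+\eta$. Since $V\ge-\Phi$, a path that is close enough, late enough and accurate enough never enters the shell. Its steps are too short to cross the shell. By Theorem 3, $x_t\to x^*$. Since $x^*$ determines the equilibrium, $\sigma_t\to\sigma^*$.

If the equilibrium is not a peak, some level sits at a threshold with $v_{m,j-1}<\lambda<v_{m,j}$. Move a little mass from the pivot to that level to obtain $x'$. Then $G_D(x',\sigma^*)=0$, and (6) gives $V(x',\sigma^*)<V(x^*,\sigma^*)$. By Lemma 4, an error-free path started at $(x',\sigma^*)$ in a late enough round cannot converge to $(x^*,\sigma^*)$. ∎

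Now let the defender choose a ratio $r_t\ge0$ in each round. The honeypots still choose their own level $m_t\in\arg\max_mu_m(\sigma_t)$, and the attacker still plays some $\beta_t\in\mathrm{BR}(x_t)$. Beliefs follow (3) with $b_t=r_te_{m_t}$, so $x_t$ now ranges over $\mathbb R^n_+$.

**Theorem 4 (Steering).** Consider a direct game that satisfies Assumption 2 and
$$v_{m,0}\ge v_{m,j}\quad\text{for all }m,j. \tag{7}$$
Let $(x^*,\sigma^*)$ be a peak equilibrium at ratio $r$. There are a bound $R<\infty$, depending only on the game and this equilibrium, and a rule that chooses $r_t\in[0,R]$ from the history of beliefs, with the following property. For all initial beliefs and all tie-breaking, $r_t=r$ in all but finitely many rounds, and $(x_t,\sigma_t)\to(x^*,\sigma^*)$.

In particular, control of the ratio alone brings the limiting value of $\overline U_{net}$ arbitrarily close to $U^*$.

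*Proof:* The rule withholds honeypots until one level is clearly preferred, and then fills that level slightly beyond its target.

Let $k$ be the pivot and $\lambda$ its payoff. Call level $m$ *used* if $x_m^*>0$. Let $d$ and $D$ be the smallest and largest distances between two of the numbers $v(m,a)$. Put
$$C=2+D/d,\qquad\kappa=\frac d{4Kn^2},\qquad\theta=\epsilon^3,\qquad\zeta_m=(1+\epsilon)x^*_m,$$
where $\epsilon>0$ is small. In particular, for each used level, the interval $[\zeta_m/(1+C\epsilon),\zeta_m]$ must contain no threshold other than possibly $x_m^*$. Constants in $O(\cdot)$ depend only on the game and the target.

The honeypots choose a level with the largest *score*
$$S_m(t)=t\,\big(u_m(\sigma_t)-\lambda\big).$$
Its increment is $\Delta_m(t)=S_m(t+1)-S_m(t)=v(m,\beta_t)-\lambda$. Note also that $t\,x_{t,m}$ never decreases.

**Step 1: The rule.** First set $r_t=0$ until a large time $t_1$ at which $x_{t,m}\le\zeta_m$ for used levels and $x_{t,m}<\tau_{m,1}$ for unused levels. The rule will preserve these inequalities. Unused levels then always have $\Delta_m\le-d$.

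Given $t_i$, keep $r_t=0$ until the first time $t\ge(1+\theta)t_i$ at which one level $m$ leads all others in score by at least $\kappa\theta t_i$.

This happens by time $(1+2\theta)t_i$. Indeed, while $r_t=0$, each coordinate meets each of its positive thresholds at most once. So between $(1+\theta)t_i$ and $(1+2\theta)t_i$ there would be a run of at least $\theta t_i/(2K)$ rounds in which every $\Delta_m$ is constant. In this run, any two scores are within $\kappa\theta t_i$ of each other for at most $2\kappa\theta t_i/d+1$ rounds. Summed over all pairs, this is at most $\theta t_i/(4K)+n^2$, which is less than the length of the run.

Now *serve* the leader $m$. If it is unused, do nothing and put $t_{i+1}=t$. Otherwise use ratio $R$, reduced in the last round as necessary, until the time $t_{i+1}$ at which its coordinate equals $\zeta_m$. This takes at most $t\zeta_m/(R-\zeta_m)+1$ rounds. Fix $R\geq r$, depending only on $\epsilon$, the game and the target, so that this is less than $\kappa\theta t_i/D$ for large $t_i$. Then $m$ remains the unique leader throughout, and
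$$(1+\theta)t_i\le t_{i+1}\le(1+3\theta)t_i. \tag{8}$$

We say that $m$ is served at $t_{i+1}$. For $i\ge2$, let $M_i=\max_mS_m(t_i)$. This is the score of the level served at $t_i$.

Call $[t_i,(1+\epsilon)t_i)$ the *window* of $t_i$. A used level served at $t_i$ has $x_m^*<x_{t,m}\le\zeta_m$ throughout this window. Hence, in the window, the served level has $\Delta_m=0$ if it is the pivot and $\Delta_m\le-d$ otherwise.

**Step 2: The leading score rises little.** If $M_{i+1}>M_i$, then the level served at $t_{i+1}$ had a positive increment in $[t_i,t_{i+1})$. By (8), the rise is at most $3D\theta t_i$. That level has no positive increment in the window of $t_{i+1}$, so the times of its successive rises differ by factors of at least $1+\epsilon$. Summing a geometric series for each level, all rises up to time $t$ total $O(\theta/\epsilon)t=O(\epsilon^2)t$. Therefore
$$M_{i'}\le M_i+O(\epsilon^2)t_{i'}\quad\text{for }i\le i', \tag{9}$$
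and, using (8) again,
$$\max_mS_m(t)\le O(\epsilon^2)t\quad\text{for large }t. \tag{10}$$

**Step 3: The pivot is served regularly.** Suppose that the pivot is not served at any time after $t_i$ in the window of $t_i$. By (8), the window contains at least $\epsilon/(6\theta)-1$ further services, spaced at least $\theta t_i$ apart. Some level other than the pivot is therefore served at two times $t_{i'}<t_{i''}$ in the window that are at least $\epsilon t_i/(7n)$ apart. Between these times its score falls by at least $d$ per round. With (9), for small $\epsilon$,
$$M_{i''}\le M_i-\frac{d\epsilon t_i}{8n}. \tag{11}$$

If the pivot were served only finitely often, then $x_{t,k}\to0$. Eventually $\Delta_k=v_{k,0}-\lambda\ge0$ by (7), so $M_i$ would be bounded below. This contradicts (10) and (11).

If the pivot is served at $t_i$, its score equals $M_i$ throughout the window, so (11) is impossible. It is therefore served again within the window.

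It follows that, from some time on, $x_k^*<x_{t,k}\le\zeta_k$ and $S_k$ is constant. With (10), this gives $|M_i|=O(\epsilon^2)t_i$ for large $i$.

**Step 4: The other used levels are served regularly.** Let $m\ne k$ be used. It is served infinitely often. Otherwise, eventually $\Delta_m=v_{m,0}-\lambda\ge d$ by (7), which contradicts (10).

Suppose that it is served at a late time $t_i$ and not again by $(1+C\epsilon)t_i$. In the window of $t_i$, its score falls by at most $D$ per round. After the window, its coordinate is in the segment just below $x_m^*$, where $\Delta_m\ge d$. There are at most $O(\theta t_i)$ exceptional rounds, due to rounding or to an unfinished service. At time $(1+C\epsilon)t_i$, its score is thus at least
$$\big[-D\epsilon+d(C-1)\epsilon-O(\epsilon^2)\big]t_i=\big[d\epsilon-O(\epsilon^2)\big]t_i .$$
This again contradicts (10).

So successive late services of $m$ are at most a factor $1+C\epsilon$ apart. Eventually $x_{t,m}\in[\zeta_m/(1+C\epsilon),\zeta_m]$ and $|u_m(\sigma_t)-\lambda|=O(\epsilon)$. The attacker then uses only the two actions adjacent to $x^*_m$, so the payoff determines their empirical mixture up to $O(\epsilon)$. At the pivot and at unused levels, he eventually plays only the equilibrium action. Hence
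$$\limsup_{t\to\infty}|(x_t,\sigma_t)-(x^*,\sigma^*)|=O(\epsilon). \tag{12}$$

**Step 5: Fixing the ratio.** By Lemma 5, the target is attracting, with some constant $\delta$. Choose $\epsilon$ so small that, by (12), some round $T\ge1/\delta$ has $|\sigma_T-\sigma^*|\le\delta$ and $2\|w\|_\infty\|x_T-x^*\|_1\le\delta$. From the first such round on, set $r_t=r$.

Define $\tilde x_t\in X_r$ by (3), with $\tilde x_T=x^*$ and the same $b_t$. Then $x_t-\tilde x_t=(T/t)(x_T-x^*)$. Thus $(\tilde x_t,\sigma_t)$ is a fictitious-play path with errors at most $2\|w\|_\infty\|x_t-\tilde x_t\|_1\le\delta T/t$. It converges to $(x^*,\sigma^*)$, and so does $(x_t,\sigma_t)$. ∎

## VI. Illustrative Examples

### A. An Attacker Who Can Probe

Take a direct game with three equally likely levels $m=1,2,3$ and the payoffs in Table II. Assumption 2 and condition (7) hold.

**TABLE II: Payoffs at Level $m$**

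| Action | $w_0$ | $w$ | $v$ | $v_0$ |
|---|---|---|---|---|
| Attack | $3$ | $-20$ | $10+m$ | $-3$ |
| Probe | $2$ | $-10$ | $-10-m$ | $-2$ |
| Leave | $0$ | $0$ | $-m$ | $0$ |

The attacker attacks at odds below $0.1$, probes between $0.1$ and $0.2$, and leaves above $0.2$. The maximum in (2) has level 1 as the pivot, in its last segment, and the other levels at odds $0.1$. This gives $r^*=2/15$, that is, $p^*=2/17$, and
$$U^*=-\frac2{15}-\frac13\Big(4+\frac{11}{24}+\frac6{13}\Big)\approx-1.77 .$$

At ratio $r^*+\delta$ there are three peak equilibria, one for each choice of pivot. Their utilities are about $-1.77$, $-1.88$ and $-1.98$. All three are attracting, so holding this ratio does not ensure the best outcome. The schedule of Theorem 4 does.

The classical convergence theorems do not apply here. The normal form is $3\times27$. The equilibrium set is not convex, so the game is not best-response equivalent to a zero-sum game. It is not a potential game either, because it has a cycle of strict improvements. With the attacker leaving at level 1, the honeypots move to level 2 when it is attacked, the attacker then probes it, the honeypots return to level 1, and the attacker attacks level 2 again.

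### B. Two Strategic Types

Now allow two honeypot types $\theta'$ and $\theta''$, with both players' payoffs depending on which type is present. Each type has its own empirical signaling strategy, and fictitious play is again run in the normal form.

**Theorem 5.** There is a nonempty open set of payoffs for γ-fixed games with two strategic types, two messages and two actions for which the following holds. From a nonempty open set of initial beliefs, every path with exact pure best responses eventually stays a positive distance from the equilibrium set.

*Proof:* Each strategic type has probability $1/4$. Normal nodes send $H$ and $L$ with equal probability. The payoffs are as follows.

- Not attacking pays the attacker $0$, and attacking a normal node pays $1$. Attacking $\theta''$ at $H$, or $\theta'$ at $L$, pays $-2$. All other attacks pay $0$.
- Type $\theta'$ earns $0$ at $L$. At $H$ it earns $1$ if attacked and $-1$ otherwise.
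- Type $\theta''$ earns $0$ at $H$. At $L$ it earns $-1$ if attacked and $1$ otherwise.

Write the probabilities of attacking at $H$, of $\theta'$ sending $H$, of attacking at $L$, and of $\theta''$ sending $H$ as $(1+s_j)/2$ for $j=1,2,3,4$. Put $s_0=-s_4$. Up to a positive factor, the advantage of choosing $s_j=1$ over $s_j=-1$ is $s_{j-1}$. For all nearby payoffs, it is an affine function $\psi_j$ with $|\psi_j(s)-s_{j-1}|\le1/4$ on $[-1,1]^4$.

At an equilibrium, every $\psi_j$ vanishes. Otherwise some $s_j$ equals $\pm1$. This forces the sign of the next coordinate, and continuing around the loop forces $s_j$ to have the opposite sign.

Let $s(t)$ be the beliefs and $\pi(t)\in\{\pm1\}^4$ the choices in round $t$, with $\pi_0=-\pi_4$. Put $\Psi_j(t)=t\,\psi_j(s(t))$. Then
$$\pi_j(t)\Psi_j(t)\ge0,\qquad\Psi_j(t+1)=\Psi_j(t)+\psi_j(\pi(t)).$$
Call $j$ *discordant* if $\pi_j\ne\pi_{j-1}$. If initially $s_1,s_2,s_3>1/4$ and $s_4<-1/4$, then only $j=1$ is discordant.

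Suppose that exactly one index is discordant. At each of the other three, $|\Psi_j|$ grows by at least $3/4$ and the choice is unchanged. At the discordant index, $|\Psi_j|$ falls by at most $5/4$. If its choice changes, the next index in the loop becomes the only discordant one.

By induction, $\sum_j|\Psi_j|$ grows by at least $1$ in every round. Hence $\liminf_t\sum_j|\psi_j(s(t))|\ge1$. ∎

## VII. Conclusion

When normal nodes are fixed and one type is strategic, fictitious play approaches equilibrium for almost all configuration costs, on any signal space, under Assumption 1. A second strategic type can destroy this. In direct games satisfying Assumption 2 and (7), the honeypot ratio alone selects among the peak equilibria, provided it may vary for a finite time.

We have not obtained a convergence rate, and the bound $R$ in Theorem 4 may be large. It remains open which equilibria can be reached under a prescribed cap on the ratio.

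## Appendix

### A. Proof of Theorem 1(i)

Choose $L$ with $X\subset[0,L]^n$. Let $\Omega$ be the disjoint union of $\mathbb M\times\mathbb A^2$ and $\{1,\dots,n\}\times[0,L]$. Give the first part the product of $|q(m)|\,d\gamma$ and counting measure. Give the second the product of counting measure and Lebesgue measure. Call the resulting finite measure $\nu$.

To each $\omega\in\Omega$ attach an affine function on $\mathbb R^n$:
$$h_{(m,a,a')}(x)=z_x(m)\,[w(m,a)-w(m,a')]+w_0(m,a)-w_0(m,a'),\qquad h_{(i,\tau)}(x)=x_i-\tau .$$
Put $\Omega_x=\{\omega:h_\omega(x)>0\}$ and $\varrho(x,x')=\nu(\Omega_x\triangle\Omega_{x'})$. The second part of $\Omega$ ensures that $\varrho(x,x')\ge\|x-x'\|_1$ on $X$.

For a nonempty affine subspace $E$, let $N(E)=\{\omega:h_\omega\equiv0\text{ on }E\}$. Call $x\in E$ *ordinary in $E$* if $\nu(N(\{x\})\setminus N(E))=0$. None of these objects depends on $c$.

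**Step 1: Handling ties.** We claim that every $E$ contains a countable family of affine subspaces such that each point of $E$ is ordinary in one of them. We use induction on $\dim E$, the case of a point being trivial.

Call an affine subspace $E'\subset E$ *heavy* if $\nu(N(E')\setminus N(E))>0$. Heavy subspaces are proper, and every point that is not ordinary in $E$ lies in a maximal heavy subspace.

If $E'$ and $E''$ are distinct maximal heavy subspaces, then the affine hull of their union is not heavy. So $N(E')\setminus N(E)$ and $N(E'')\setminus N(E)$ are disjoint up to a null set. Since $\nu$ is finite, there are at most countably many maximal heavy subspaces. Apply the induction hypothesis to each of them, and add $E$ to the resulting family. This proves the claim.

Now fix a face $F$ of $X$, and a member $E$ of the family for the affine hull of $F$. Let $O$ be the set of points of $F\cap E$ that are ordinary in $E$. There are countably many pairs $(F,E)$. It therefore suffices to show that, for almost every $c$, the set $O$ contains finitely many critical points whose smallest face is $F$. We may assume that $k=\dim E\ge1$.

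**Step 2: A Lipschitz payoff map.** Let $P$ be the orthogonal projection onto the direction space of $E$. For $x,x'\in O$, $\sigma\in\mathrm{BR}(x)$ and $\sigma'\in\mathrm{BR}(x')$, we claim that
$$|Pu(\sigma)-Pu(\sigma')|=\Big|\int Pq(m)\,[v(m,\sigma)-v(m,\sigma')]\,d\gamma\Big|\le2\|v\|_\infty\,\varrho(x,x'). \tag{13}$$

The messages $m$ for which $\Omega_x$ and $\Omega_{x'}$ differ on $\{m\}\times\mathbb A^2$ contribute at most the right-hand side. At every other message, $B_m(z_x(m))=B_m(z_{x'}(m))$.

Such a message can contribute only if this common set contains actions $a,a'$ with different values of $v$. These actions tie at $x$ and, by Assumption 1, are not duplicates. Hence $w(m,a)\ne w(m,a')$. Since $x$ is ordinary, $(m,a,a')\in N(E)$, except on a set of messages that is null for $|q|\,d\gamma$. Then $\langle q(m),\cdot\rangle$ is constant on $E$, so $Pq(m)=0$. This proves (13).

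Taking $x=x'$ shows that $g(x)=P(u(\sigma)+c)$, for $\sigma\in\mathrm{BR}(x)$, is a well-defined function on $O$. It does not depend on $c$. Every critical point in $O$ with smallest face $F$ satisfies $g(x)=Pc$.

**Step 3: Covering $O$.** The family $\{\Omega_x:x\in E\}$ has Vapnik–Chervonenkis dimension at most $k$. Indeed, any $k+1$ affine functions on $E$ satisfy a relation $\sum_j\alpha_jh_j\equiv\alpha_0$ in which the $\alpha_j$, $j\ge1$, are not all zero. After a change of sign, either $\alpha_0>0$, or $\alpha_0=0$ and some $\alpha_j<0$. In both cases, no point has $h_j>0$ exactly for those $j$ with $\alpha_j<0$.

Haussler's theorem [16] states the following. In a probability space, a family of measurable sets of Vapnik–Chervonenkis dimension at most $k$, whose pairwise symmetric differences have measure at least $\epsilon\in(0,1]$, has at most $e(k+1)(2e/\epsilon)^k$ members.

Normalize $\nu$ and take maximal separated sets. For each integer $j\ge1$, this covers $O$ by at most $C_1j^k$ balls of $\varrho$-radius $1/j$, with centers $x_{j,l}\in O$. The constant $C_1$ does not depend on $j$.

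**Step 4: Counting solutions.** For $\xi$ in the $k$-dimensional range of $P$, let
$$I_j(\xi)=\#\big\{l:|\xi-g(x_{j,l})|\le2\|v\|_\infty/j\big\}.$$
This is a sum of at most $C_1j^k$ indicators of balls of volume $O(j^{-k})$. So $\int I_j\,d\xi$ is bounded uniformly in $j$. By Fatou's lemma, $\liminf_jI_j(\xi)<\infty$ for almost every $\xi$.

Suppose that $g^{-1}(\xi)$ contains $J$ distinct points. For large $j$, no covering ball contains two of them, because $\varrho$ dominates the $\ell_1$ distance. By (13), $I_j(\xi)\ge J$ for all large $j$.

Hence $g^{-1}(\xi)$ is finite for almost every $\xi$. By Fubini's theorem, $g^{-1}(Pc)$ is finite for almost every $c$. ∎
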